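# The Price of Disentanglement: Two Principal Components per Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen (2024) characterises disentanglement of a generator $g:\mathbb R^d\to\mathbb R^m$ by two conditions on its Jacobian (C1–C2), and shows that they identify the generative factors. We determine exactly how much these conditions restrict a smooth generator when equality is relaxed to mean-square approximation. Let a data law have covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. We prove that the worst-case squared distance from a generator of this law to the disentangled class is
$$\sum_{i>2(m-d)}\lambda_i ,$$
the error of PCA with two components per codimension. The lower bound covers every $C^2$ generator satisfying C1–C2. The matching construction is smooth, injective and meets the hypotheses of Allen's identifiability theorem. Hence disentangled generators are universal approximators if and only if $m\ge2d$. In that range, imposing C1–C2 on a VAE decoder does not constrain the encoder, and identifiability is unstable at every model.

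## 1 Introduction

A data distribution has many generators, since the latent variables can be re-mixed by any map that preserves the prior (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). A definition of disentanglement is meant to choose among them. Allen (2024) proposes that the density on the data manifold should factorise into independent one-dimensional densities along the images of the latent axes. He shows that this is equivalent to conditions C1–C2 on the Jacobian. Under a non-degeneracy assumption, two such generators with the same manifold density then agree up to permutation and sign.

That theorem compares distributions that are exactly equal. A trained model fits only approximately, and a Gaussian likelihood measures its error in mean square. Can the theorem be improved to cover approximate fits? Buchholz & Schölkopf (2024) point out an obstacle: identifiability is brittle in any class that approximates the spurious solutions arbitrarily well. We therefore ask how far a generator can be from the disentangled class.

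Classical geometry settles two extremes. For $m=d$, a smooth disentangled generator is a coordinatewise map followed by a rigid motion. For $m$ of order $d^2/2$, the Nash–Gromov theory of isometric immersions approximates any map (Gromov, 2022). We give the exact answer for every $d$, every $m$ and every data law with finite second moment. Writing $k=m-d$, our results are:

- a formula for the worst-case distance, equal to the error of rank-$2k$ PCA (Thm. 3.1);
- a lower bound, from a constraint linking the latent traversals through any point (§4);
- a matching construction by smooth flat embeddings (§5); and
- consequences for VAE training and for the stability of identification (§6).

## 2 Background

**Notation:** Throughout, $1\le d\le m$, and $k=m-d$ is the codimension. The prior is $p=\mathcal N(0,I_d)$. We write $|\cdot|$ for the Euclidean norm and $\|F\|^2=\mathbb E_{z\sim p}|F(z)|^2$. A *generator of* a law $P$ on $\mathbb R^m$ is a measurable map $F:\mathbb R^d\to\mathbb R^m$ with $F_\#p=P$.

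**Disentanglement:** Condition C1 asks that the right singular vectors of the Jacobian $J_z$ be the latent axes. Condition C2 asks that the $i$-th singular value depend on $z_i$ alone. For a full-rank Jacobian, together they read
$$J_z^\top J_z=\operatorname{Diag}\big(s_1(z_1)^2,\dots,s_d(z_d)^2\big),\qquad s_i>0. \tag{1}$$

**Seams:** Put $u_i=h_i(z_i)=\int_0^{z_i}s_i$. A $C^2$ map $g$ satisfying (1) has the form
$$g=\Phi\circ h,\qquad D\Phi^\top D\Phi=I_d, \tag{2}$$
where $\Phi$ is $C^2$ on the open box $h(\mathbb R^d)$. The images of the coordinate lines are Allen's *seams*. If $g$ is injective, its manifold density is $\prod_if_i(u_i)$, where the *seam density* $f_i$ is the density of $u_i$. The intrinsic Hessian of the log density has eigenvalues $(\log f_i)''(u_i)$. Allen's identifiability theorem assumes that these are pairwise distinct almost everywhere.

**Gaussian VAE:** An encoder $q(z|x)$ is a non-degenerate Gaussian, and a decoder $F$ has likelihood $\mathcal N(F(z),\sigma^2I)$. Up to a constant, the objective is
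$$\mathrm{ELBO}(q,F)=-\tfrac1{2\sigma^2}\,\mathbb E_x\mathbb E_{q(z|x)}|x-F(z)|^2-\beta\,\mathbb E_x\mathrm{KL}\big(q(\cdot|x)\,\|\,p\big). \tag{3}$$

**PCA:** For a law $P$ with finite second moment and covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, let
$$\tau(P)^2=\min_A\ \mathbb E_{x\sim P}\operatorname{dist}(x,A)^2=\sum_{i>2k}\lambda_i , \tag{4}$$
where $A$ ranges over affine subspaces of dimension at most $2k$. The first expression shows that $\tau$ is 1-Lipschitz for the Wasserstein distance $W_2$.

## 3 The Price of Disentanglement

We use a large class for the lower bound and a small class for the construction.

**Definition D1 (Disentangled generators).** $\mathcal D$ is the set of $C^2$ maps $g:\mathbb R^d\to\mathbb R^m$ satisfying (1). The subset $\mathcal D^*$ consists of those that are $C^\infty$ and injective, and whose intrinsic Hessian has pairwise distinct eigenvalues almost everywhere.

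**Definition D2 (Price).** The price of a class $\mathcal C$ at a law $P$ is
$$\operatorname{Price}_{\mathcal C}(P)=\sup_{F:\,F_\#p=P}\ \inf_{g\in\mathcal C}\ \|F-g\|^2 .$$

The price is the largest margin by which the class can reject a way of generating $P$. When it is zero, every generator of $P$, however entangled, is a limit of members of the class.

**Theorem 3.1 (Price = PCA error).** *For all $1\le d\le m$ and every law $P$ on $\mathbb R^m$ with finite second moment,*
$$\operatorname{Price}_{\mathcal D}(P)=\operatorname{Price}_{\mathcal D^*}(P)=\sum_{i>2(m-d)}\lambda_i .$$

*Proof.* Thm. 4.3 gives $\operatorname{Price}_{\mathcal D}(P)\ge\tau(P)^2$. Conversely, project any generator $F$ onto a minimising subspace in (4) and apply Thm. 5.2 to the projection. This gives $\operatorname{Price}_{\mathcal D^*}(P)\le\tau(P)^2$. Finally, $\mathcal D^*\subset\mathcal D$. ∎

**Linear case:** Let $P=\mathcal N(0,WW^\top)$, where $W\in\mathbb R^{m\times d}$ has singular values $s_1>\dots>s_d>0$. The price is $\sum_{2k<i\le d}s_i^2$. Without spare dimensions, it is the whole variance of the data. Appending a coordinate that is identically zero on the data removes the two largest remaining terms. The price vanishes exactly when $m\ge 3d/2$.

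**Remark 3.2 (Smooth re-mixings suffice).** Let $d\ge2$, and let $P$ have a continuous injective generator $F_0$. Every generator of $P$ is then $F_0\circ T$ almost everywhere, for some $T$ preserving $p$. Every measure-preserving map of the unit cube is an $L^2$ limit of smooth volume-preserving diffeomorphisms (Brenier & Gangbo, 2003). Conjugating by the Gaussian distribution function gives smooth prior-preserving diffeomorphisms $T_j\to T$ in probability. The maps $F_0\circ T_j$ all have law $P$, so they converge to $F_0\circ T$ in $L^2$. Thus the price is unchanged if the supremum is restricted to smooth invertible re-mixings of $F_0$.

## 4 C1–C2 ⇒ At Most 2k Components

The lower bound starts from the classical fact that a flat submanifold of low codimension has directions in which it does not bend.

**Lemma 4.1 (Chern & Kuiper, 1952).** *Let $\Phi$ be a $C^2$ map from an open subset of $\mathbb R^d$ to $\mathbb R^{d+k}$ with $D\Phi^\top D\Phi=I$. At each point there is a subspace $K\subseteq\mathbb R^d$ of dimension at least $d-k$ such that $D^2\Phi(w,\cdot)=0$ for all $w\in K$.*

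*Proof.* See Appendix A.1 (included for completeness).

This alone does not limit mean-square approximation. Seam densities may concentrate, and the straight lines of the manifold may run through regions of negligible probability. We need a constraint along the latent axes that holds for all seam densities.

Let $z$ be interior to a compact box in latent space. The $2d$ *arms* at $z$ are the axis-parallel segments from $z$ to the faces of the box.

**Lemma 4.2 (Traversals cannot all surround a point).** *Let $g\in\mathcal D$ with $k<d$, and let $\Pi$ be the orthogonal projection onto a subspace $E\subseteq\mathbb R^m$ of dimension $2k+1$. Then the $2d$ sets $\operatorname{conv}\Pi g(\mathrm{arm})$ have no common interior point in $E$.*

*Proof.* See Appendix A.2 (by a maximum principle).

Lemma 4.2 implies that the values seen on all $2d$ arms lie in an affine subspace of dimension $2k$. This subspace may vary with $z$, so a generator might hope to beat PCA by adapting it to the target. We show that, on a grid of $N^d$ points, all these subspaces can be described to fixed accuracy with $O(N^{d-1}\log N)$ bits. This is too few to adapt to a random target.

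**Theorem 4.3 (Lower bound).** *For every $P$ with finite second moment and every $\varepsilon>0$, some generator $F$ of $P$ satisfies $\|F-g\|\ge\tau(P)-\varepsilon$ for all $g\in\mathcal D$.*

*Proof.* See Appendix A.3.

## 5 Codimension k ⇒ Any 2k Components

For the converse, we bend a flat box so that a grid inside it lands near prescribed points. For $N\ge2$, let
$$\Lambda=\{0,\dots,N-1\}^d,\qquad Q=[-\tfrac12,N-\tfrac12]^d .$$

**Lemma 5.1 (Flat interpolation).** *Let $k\ge1$ and $\varepsilon>0$. Let the points $(y_c)_{c\in\Lambda}$ lie in an affine subspace of $\mathbb R^m$ of dimension at most $2k$. There is an injective $C^\infty$ map $G:Q\to\mathbb R^m$ with*
$$DG^\top DG=\operatorname{Diag}(D_1^2,\dots,D_d^2),\qquad |G(c)-y_c|\le\varepsilon\quad(c\in\Lambda),$$
*where the $D_i$ are positive constants.*

*Proof.* See Appendices B.1–B.2.

For $k\le d$, the idea is to choose side lengths for the box and an orthonormal frame oblique to its sides. Each of the first $k$ frame coordinates separates all grid points. It can therefore be bent into a plane curve that visits two prescribed output coordinates for every grid point.

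The other $d-k$ directions are long, and must be folded back on themselves. A smooth fold needs a normal direction, and all $k$ of these are in use. We choose the side lengths so that the folds meet neither each other nor the bends of the first curve inside the box. They can then all borrow that curve's normal.

Condition C2 permits any increasing reparametrisation of each latent coordinate, which lets us concentrate the prior near the grid.

**Theorem 5.2 (Approximation).** *Let $\mu$ be an absolutely continuous probability measure on $\mathbb R^d$. Every $F\in L^2(\mu;\mathbb R^m)$ with values in an affine subspace of dimension at most $2k$ is an $L^2(\mu)$ limit of generators in $\mathcal D^*$.*

*Proof.* See Appendix B.3.

The seam densities used here are sharply multimodal. With more room they can be Gaussian, as in the linear model.

**Theorem 5.3 (Gaussian seams).** *Let $m\ge4d$, $F\in L^2(p;\mathbb R^m)$ and $\varepsilon>0$. For all sufficiently large constants $s_1,\dots,s_d$, there is an injective $C^\infty$ generator $g$ with $J_z^\top J_z=\operatorname{Diag}(s_1^2,\dots,s_d^2)$ everywhere and $\|F-g\|\le\varepsilon$. If the $s_i$ are distinct, then $g\in\mathcal D^*$.*

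*Proof.* See Appendix B.4.

## 6 Identifiability

We now draw the consequences for C1–C2 as a means of selecting a representation.

**Corollary 6.1 (Universality).** *Each of $\mathcal D$ and $\mathcal D^*$ approximates every map in $L^2(p;\mathbb R^m)$ if and only if $m\ge2d$. If the covariance of $P$ has rank $n$, they approximate every generator of $P$ if and only if $m\ge d+n/2$.*

*Proof.* By Thm. 3.1, the price is zero exactly when $n\le2k$. This holds for every $P$ exactly when $m\le2k$. ∎

**Corollary 6.2 (C1–C2 do not constrain the encoder).** *Let $m\ge2d$, let the data have finite second moment, and fix $\sigma,\beta>0$. For every encoder $q$,*
$$\sup_{g\in\mathcal D^*}\mathrm{ELBO}(q,g)=\sup_{F\ \mathrm{measurable}}\mathrm{ELBO}(q,F).$$

*Proof.* The aggregate posterior $\mu=\mathbb E_x\,q(\cdot|x)$ is absolutely continuous. A decoder with finite ELBO lies in $L^2(\mu)$, and (3) is continuous on that space. Apply Thm. 5.2. ∎

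Thus requiring an exactly disentangled decoder leaves the ranking of encoders unchanged. This does not contradict the bias that Allen attributes to diagonal posteriors. It shows that C1–C2 cannot substitute for that bias.

**Corollary 6.3 (Instability at every model).** *Let $g^*\in\mathcal D^*$ be square integrable, and let the covariance of $g^*_\#p$ have rank at most $2k$, which is automatic if $m\ge2d$. Let $R$ be an orthogonal matrix that is not a signed permutation. There are $c>0$ and $g_j\in\mathcal D^*$ such that:*

- *$\|g_j-g^*\circ R\|\to0$;*
- *$\|g_j-g^*\circ S\|\ge c$ for every signed permutation $S$; and*
- *for every $\sigma>0$ and $M$, the total variation distance between $M$ samples from $g_j$ and $M$ samples from $g^*$, each observed with noise $\mathcal N(0,\sigma^2I)$, tends to zero.*

*Proof.* Thm. 5.2 gives the first claim. Since $g^*$ is injective, $\|g^*\circ R-g^*\circ S\|>0$ for each of the finitely many $S$. This gives the second claim after discarding finitely many terms. Since $g^*\circ R$ generates the same law as $g^*$, the KL divergence between the two samples is at most $M\|g_j-g^*\circ R\|^2/(2\sigma^2)$. Pinsker's inequality gives the third claim. ∎

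Under its own hypotheses, Allen's theorem therefore has no version with a modulus of continuity in $W_2$. Nor does it have a finite-sample version for noisy data that holds uniformly over the class.

**Remark 6.4 (One spare dimension).** Let $d\ge2$, and let $g^*\in\mathcal D^*$ be linear. Then $m\ge d+1$ already suffices for any rotation $R$ of two latent coordinates. Apply the construction with $(d,m)=(2,3)$ to those two coordinates and one unused output direction, and leave the other coordinates linear.

## 7 Related Work

Allen (2024) supplies the class that we study. By (2), it is closely related to the class of Horan et al. (2021), who identify independent non-Gaussian sources mixed by a local isometry. The generators built for Thm. 5.2 with $k\ge1$ have that form too, with sources whose densities are bounded above and below on an interval. Buchholz et al. (2022) study the weaker condition C1 alone.

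Buchholz & Schölkopf (2024) and Nelson et al. (2026) prove approximate identifiability when the Jacobian is nearly isometric and the data distribution is matched exactly. We keep the Jacobian condition exact and perturb the distribution, so there is no conflict. Buchholz & Schölkopf contrast local isometries with dense classes such as polynomials and piecewise linear maps. Corollary 6.1 gives the exact dimension at which local isometries become dense as well, once the source marginals are free. Gupta et al. (2026) give natural factors whose geometry is not that of a uniform Euclidean product. Our results concern how closely such generators can nonetheless be approximated.

On the geometric side, $C^1$ isometric immersions are flexible in codimension one (Nash, 1954; Kuiper, 1955), so the lower bound needs more than one derivative. For smooth maps, Gromov (2022, 1.I) approximates maps of a flat $d$-torus by scaled isometric immersions when $m\ge d(d+1)/2+d+1$. That approximation is uniform and controls curvature, and we do not improve it in those respects. Mean-square error is what allows a linear threshold and an exact formula below it.

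The dimension $2d$ appears in the theorem of Tompkins (1939) that a closed flat $d$-manifold has no smooth isometric immersion in $\mathbb R^{2d-1}$. Lemma 4.2 adapts his idea of maximising a squared distance. The algebra in Lemma 4.1 follows Moore (1977). Products of plane curves are classical flat submanifolds, with the Clifford torus as the basic case. Coding grid cells by a single number goes back to Kolmogorov (1957), and Park et al. (2021) use it to find the minimum width of universal networks. The counting in Thm. 4.3 is a form of sample compression (Littlestone & Warmuth, 1986). To our knowledge, Thm. 3.1, the traversal constraint and the shared-normal folding are new.

## 8 Conclusion

In the worst case, smooth disentangled generators approximate exactly as well as PCA of rank $2(m-d)$. Conditions C1–C2 therefore restrict a generator in mean square only when $m<2d$. Image models usually have $m$ far larger than $2d$, and there every representation is a limit of exactly disentangled ones.

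Our approximants have very large derivatives, and we make no claim that training finds them. They show that a stable theory of disentanglement must add quantitative hypotheses, for example bounds on curvature or on singular values. We do not determine the price under such bounds. For Gaussian seams, we locate the universality threshold only between $2d$ and $4d$.

## Appendix A: Proof of the Lower Bound

### A.1 Proof of Lemma 4.1

Subscripts denote partial derivatives. Differentiating $\langle\Phi_i,\Phi_j\rangle=\delta_{ij}$ and permuting indices gives $\langle\Phi_{ij},\Phi_l\rangle=0$. So $H=D^2\Phi$ takes values in the $k$-dimensional normal space. The identity
$$\partial_l\langle\Phi_{ij},\Phi_r\rangle-\partial_j\langle\Phi_{il},\Phi_r\rangle=\langle\Phi_{ij},\Phi_{rl}\rangle-\langle\Phi_{il},\Phi_{rj}\rangle$$
holds for smooth maps, and by mollification it holds for $C^2$ maps in the sense of distributions. Here its left side is zero and its right side is continuous. Hence, at every point,
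$$\langle H(a,b),H(c,w)\rangle=\langle H(a,w),H(c,b)\rangle. \tag{5}$$

Fix a point and choose $a$ maximising the rank of $H(a,\cdot)$. Its kernel $K$ has dimension at least $d-k$. Let $w\in K$ and $c\in\mathbb R^d$. By (5), $H(c,w)$ is orthogonal to the range of $H(a,\cdot)$.

Suppose $H(c,w)\ne0$, and let the vectors $H(a,b_j)$ be a basis of that range. For small $s\neq0$, the vectors $H(a+sc,b_j)$ and $H(a+sc,w)=sH(c,w)$ are linearly independent. This contradicts the choice of $a$. ∎

### A.2 Proof of Lemma 4.2

Write $g=\Phi\circ h$ as in (2). The map $h$ takes the latent box to a compact box $U$, takes $z$ to an interior point $u^0$, and takes arms to arms. The map $\Psi=\Pi\Phi$ is 1-Lipschitz on $U$. Fix $a\in E$, and for $\varepsilon\ge0$ define
$$v_\varepsilon(u)=|\Psi(u)-a|^2-(1-\varepsilon)|u-u^0|^2 .$$

At any $u$, let $K$ be the subspace from Lemma 4.1. The dimensions of $D\Phi(K)$ and $E$ sum to at least $(d-k)+(2k+1)=m+1$. So some unit vector $w\in K$ has $D\Phi\,w\in E$. In this direction,
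$$\partial_w^2v_\varepsilon=2|\Pi D\Phi\,w|^2+2\langle\Psi-a,\Pi D^2\Phi(w,w)\rangle-2(1-\varepsilon)=2\varepsilon .$$
For $\varepsilon>0$ there is thus no interior maximum, so $\max_{\partial U}v_\varepsilon\ge v_\varepsilon(u^0)\ge0$. Letting $\varepsilon\to0$ gives a point $u^1\in\partial U$ with
$$|\Psi(u^1)-a|\ \ge\ \varrho:=|u^1-u^0|. \tag{6}$$

Take the arm leading to a face that contains $u^1$. Moving from $u^0$ along this arm changes only one coordinate, and moves it towards the corresponding coordinate of $u^1$. So every point of the arm is within $\varrho$ of $u^1$.

The image of the arm under $\Psi$, and hence its convex hull, lies in the closed ball of $E$ with centre $\Psi(u^1)$ and radius $\varrho$. By (6), $a$ is not interior to that ball. As $a$ was arbitrary, the lemma follows. ∎

### A.3 Proof of Theorem 4.3

If $k\ge d$, then $\tau(P)=0$ and there is nothing to prove. Assume $k<d$ and fix $\eta>0$. Choose a finitely supported law $P'$ with $W_2(P,P')\le\eta$. Let $\mathcal B$ be a closed ball of radius $R>0$ about the origin that contains its support. Let $Y$ be a finite $\eta$-net of $3\mathcal B$.

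**(Records)** A *grid* is a family $z_c=(z_{1,c_1},\dots,z_{d,c_d})$, $c\in\Lambda$, with $z_{i,0}<\dots<z_{i,N-1}$ for each $i$. Given a grid and $g\in\mathcal D$, label the site $c$ by a point of $Y$ within $\eta$ of $g(z_c)$ whenever $|g(z_c)|\le3R$. Leave the other sites unlabelled.

The *record* lists, for each axis-parallel line of $\Lambda$ and each $y\in Y$, the first and last sites of that line labelled $y$, if there are any. The number of possible records is at most
$$(N^2+1)^{|Y|dN^{d-1}}=\exp\big(o(N^d)\big). \tag{7}$$
Call a site *exceptional* if it appears in the record. At most a fraction $2d|Y|/N$ of the sites are exceptional.

Let $C_c$ be the set of labels that occur both strictly before and strictly after $c$ on each of the $d$ lines through $c$. The record determines $C_c$. If $c$ is labelled and not exceptional, then its label lies in $C_c$.

**(Each $C_c$ is nearly flat)** We claim that $C_c$ lies within $(m+1)\eta$ of an affine subspace of dimension at most $2k$. This is clear unless $C_c$ contains $2k+2$ affinely independent points. In that case, choose $2k+2$ points of $C_c$ spanning a simplex of maximal volume, and let $\delta$ be its smallest height. By maximality, all of $C_c$ is within $\delta$ of the affine hull of the corresponding facet, which has dimension $2k$.

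Let $E$ be the direction space of the simplex, and $\Pi$ the projection onto $E$. The projected simplex contains the ball of radius $\delta/(2k+2)$ about its centroid. The point $z_c$ is interior to the box spanned by the grid. For each vertex, each arm at $z_c$ contains a grid point whose image is within $\eta$ of that vertex.

Suppose $\delta/(2k+2)>\eta$. Comparing support functions, every set $\operatorname{conv}\Pi g(\mathrm{arm})$ then contains the ball of radius $\delta/(2k+2)-\eta$ about the projected centroid. This contradicts Lemma 4.2. So $\delta\le(2k+2)\eta\le(m+1)\eta$, proving the claim.

**(Subspaces determined by the record)** For each record that can occur, fix such a subspace for each $c$. Write it as $a+V$, with $V$ linear and $a\perp V$. Replace $a$ by its nearest point in $\mathcal B$, and call the resulting subspace $A_c$.

This replacement does not increase the distance to any $\xi\in\mathcal B$, because the component of $\xi$ orthogonal to $V$ also lies in $\mathcal B$. It also ensures $\operatorname{dist}(\xi,A_c)\le2R$. For every non-exceptional site, we obtain
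$$\operatorname{dist}(\xi,A_c)\le|\xi-g(z_c)|+(m+2)\eta\qquad(\xi\in\mathcal B). \tag{8}$$
For labelled sites, (8) follows from the claim. For unlabelled sites, it follows from $|\xi-g(z_c)|\ge2R$.

**(Random targets)** Draw $\xi_c\sim P'$ independently for $c\in\Lambda$. For a fixed record, the variables $\operatorname{dist}(\xi_c,A_c)^2$ are independent, lie in $[0,4R^2]$, and have means at least $\tau(P')^2$. By Hoeffding's inequality, their average is below $\tau(P')^2-\eta^2$ with probability at most $\exp(-N^d\eta^4/8R^4)$.

By (7), with probability tending to one this happens for no record. Also with probability tending to one, the empirical law $P_N$ of the $\xi_c$ satisfies $W_2(P_N,P')\le\eta$. Fix an outcome with both properties, with $N$ so large that $2R\sqrt{2d|Y|/N}\le\eta$. By (8) and the triangle inequality,
$$\Big(N^{-d}\sum_c|\xi_c-g(z_c)|^2\Big)^{1/2}\ \ge\ \tau(P')-(m+4)\eta \tag{9}$$
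simultaneously for all $g\in\mathcal D$ and all grids.

**(From grids to generators)** Split $\mathbb R$ into consecutive intervals $I_0,\dots,I_{N-1}$ of Gaussian mass $1/N$. Let $F_N=\xi_c$ on the cell $\prod_iI_{c_i}$. Draw each $z_{i,a}$ independently from the Gaussian conditioned on $I_a$. The expected square of the left side of (9) is then $\|F_N-g\|^2$. So $\|F_N-g\|$ obeys the same lower bound.

The map $F_N$ generates $P_N$, and $W_2(P_N,P)\le2\eta$. Take an optimal coupling of these laws. The prior is atomless, so on each cell we can choose a measurable map pushing the conditioned prior to the coupling's conditional law given $\xi_c$. Together these maps define a generator $F$ of $P$ with $\|F-F_N\|\le2\eta$.

Since $\tau(P')\ge\tau(P)-\eta$, every $g\in\mathcal D$ satisfies $\|F-g\|\ge\tau(P)-(m+7)\eta$. Take $\eta=\varepsilon/(m+7)$. ∎

## Appendix B: Proof of the Upper Bound

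### B.1 Two families of curves

**Lemma B.1 (Serpentine).** *Let $y_1,\dots,y_M$ be distinct points of $\mathbb R^l$, $l\ge2$. There is $R>0$ with the following property. Whenever $\theta_1<\dots<\theta_M$ have consecutive gaps at least $3R$, there is an injective $C^\infty$ unit-speed curve $\gamma:\mathbb R\to\mathbb R^l$ with $\gamma(\theta_a)=y_a$. Moreover, $\gamma'=\pm e_1$ except within $R$ of some $\theta_a$ or some midpoint $(\theta_a+\theta_{a+1})/2$.*

*Proof.* Compactly supported diffeomorphisms of $\mathbb R^l$ act transitively on $M$-tuples of distinct points. Choose one sending $ae_2$ to $y_a$ for each $a$, supported in the ball of radius $\varrho>M$. It maps the lines $ae_2+\mathbb Re_1$ to disjoint curves $\Gamma_a\ni y_a$, which agree with those lines where $|x_1|\ge\varrho$.

Traverse $\Gamma_1$ to the right, $\Gamma_2$ to the left, and so on. Pass from $\Gamma_a$ to $\Gamma_{a+1}$ by a copy of a fixed smooth U-turn, placed where $|x_1|\ge\varrho$ in the planar strip between their lines. U-turns on the same side lie in disjoint strips, so the curve is injective.

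Let $R$ exceed the length of the U-turn and the length of each $\Gamma_a\cap\{|x_1|\le\varrho\}$. The path from $y_a$ to $y_{a+1}$ consists of an arc shorter than $R$, a straight segment, the U-turn, an equal straight segment, and another arc shorter than $R$. Sliding the U-turn outwards gives any total length of at least $3R$, and the U-turn lies within arclength $R$ of the midpoint. ∎

**Lemma B.2 (Accordion).** *Let $\zeta:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with slopes $\pm1$ and finitely many corners. For each $\delta>0$ there is an injective $C^\infty$ unit-speed curve $(\chi,\rho):\mathbb R\to\mathbb R^2$ with $|\chi-\zeta|\le\delta$ and $|\rho|\le\delta$. Moreover, $(\chi',\rho')=(\zeta',0)$ except within $\delta$ of a corner.*

*Proof.* Surround the corners by short disjoint open intervals. Take a smooth $\phi:\mathbb R\to[0,\pi]$ with $\cos\phi=\zeta'$ outside these intervals and $0<\phi<\pi$ inside them. Integrate $(\cos\phi,\sin\phi)$, starting from $(\zeta,0)$ to the left of all corners. The bounds hold once the intervals are short enough.

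If $t<t'$ and $\rho(t)=\rho(t')$, then $(t,t')$ meets none of the intervals. So $|\chi(t')-\chi(t)|=t'-t\ne0$. ∎

### B.2 Proof of Lemma 5.1

Let $r=\min(k,d)$ and write
$$\mathbb R^m=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_r}\times\mathbb R^{d-r},\qquad n_a\ge2,\quad \sum_an_a=\min(2k,m).$$
After a rigid motion, $y_c=(y_c^1,\dots,y_c^r,0)$. Moving the targets by at most $\varepsilon/2$, we may assume that for each $a$ the points $y_c^a$ are distinct. We choose constants in the order $B,\ L,\ \delta,\ L_{r+1},\dots,L_d$.

**(An oblique frame)** For $x\in\mathbb R^d$, put $q_i=B^ix_i$ and $b_j=\sum_{i\ge j}q_i$.

Let $O$ be an orthogonal $r\times r$ matrix with first row $r^{-1/2}(1,\dots,1)$ and no zero entry. For $r\ge2$, the reflection exchanging $e_1$ with that vector will do. Its entries are $r^{-1/2}$ in the first row and column, and $\delta_{ab}-1/(r-\sqrt r)\ne0$ elsewhere. Define linear forms
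$$t_a=L\Big(\sum_{i<r}O_{ai}q_i+O_{ar}b_r\Big)\quad(a\le r),\qquad t_j=L_jb_j-\frac{A_{j-1}}{L_j}\,q_{j-1}\quad(j>r),$$
where $A_r=L^2$ and $A_j=A_{j-1}+L_j^2$. In particular, $t_1=Lb_1/\sqrt r$. We have
$$\sum_{a\le r}t_a^2=L^2\sum_{i<r}q_i^2+A_rb_r^2,\qquad A_{j-1}b_{j-1}^2+t_j^2=\Big(A_{j-1}+\frac{A_{j-1}^2}{L_j^2}\Big)q_{j-1}^2+A_jb_j^2 .$$
Telescoping, and using $b_d=q_d$, gives
$$\sum_{j=1}^dt_j(x)^2=\sum_{i=1}^dD_i^2x_i^2 \tag{10}$$
for positive constants $D_i$.

For distinct $c,c'\in\Lambda$ and $a\le r$, the quantity $t_a(c-c')/L$ is a non-zero polynomial in $B$. So for large $B$, each of $t_1,\dots,t_r$ is injective on $\Lambda$.

**(Separating the folds)** Call $1,r+1,\dots,d$ the *levels*. For a level $j$, let $V_j=b_j(\Lambda)$ and $\alpha_j=(j-1)/(2d)$. Define sets of turning values as follows.

- $T_1$ consists of $V_1$ and the midpoints of its consecutive elements.
- For $j>r$, $T_j$ consists of the points $v+\alpha(v'-v)$, where $v<v'$ are consecutive in $V_j$ and $\alpha\in\{\alpha_j,\alpha_j+\frac12\}$.

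Let $S_j=\{x\in Q:\operatorname{dist}(b_j(x),T_j)\le1\}$. We claim that, for large $B$,
$$|b_1(x)-b_1(x')|>1\quad\text{whenever }x\in S_j,\ x'\in S_{j'},\ j\ne j'. \tag{11}$$

Let $\psi$ send the $a$-th element of $V_1$ to $a$, interpolate linearly, and have slope $1/B$ beyond the two ends. The gaps of $V_1$ are at least $B$, so $\psi$ is $(1/B)$-Lipschitz. Thus $\psi\circ b_1$ is within $1/B$ of $\frac12\mathbb Z$ on $S_1$.

Now let $j>r$, and let $v<v'$ be consecutive in $V_j$. Then $v'-v\ge B^j$, while $|b_1-b_j|\le2NB^{j-1}$ on $Q$. Put $e=(N-1)\sum_{i<j}B^i\le 2NB^{j-1}$. For large $B$, the points $v+e$ and $v'$ are consecutive in $V_1$. If $b_j(x)$ is within $1$ of $v+\alpha(v'-v)$, then
$$\frac{b_1(x)-(v+e)}{v'-(v+e)}=\alpha+O(N/B),$$
which lies in $(0,1)$ for large $B$.

Hence, for every level $j$, the function $\psi\circ b_1$ is within $O(N/B)$ of $\alpha_j+\frac12\mathbb Z$ on $S_j$. These cosets are at least $1/(2d)$ apart. So $|b_1(x)-b_1(x')|\ge B/(4d)$ for large $B$, proving (11). Fix such a $B$.

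**(Curves)** For large $L$, Lemma B.1 gives injective unit-speed curves $\gamma_a:\mathbb R\to\mathbb R^{n_a}$ with $\gamma_a(t_a(c))=y_c^a$. The constant $R$ in that lemma does not depend on $L$. So we may also ensure that
$$\gamma_1'(t_1(x))=\pm e_1\qquad(x\in Q\setminus S_1). \tag{12}$$

By compactness and injectivity of $\gamma_1$, we can choose $0<\delta\le\min(\frac12,\frac{\varepsilon}{6d})$ such that, for $x,x'\in Q$,
$$|\gamma_1(t_1(x))-\gamma_1(t_1(x'))|\le2d\delta\ \Longrightarrow\ |b_1(x)-b_1(x')|<1. \tag{13}$$

For $j=r+1,\dots,d$ in turn, choose $L_j\ge1$ so large that $|t_j-L_jb_j|\le\delta$ on $Q$. Let $\zeta_j$ be the zigzag with slopes $\pm1$ and corners $L_jT_j$ that has value $0$ and slope $+1$ at every point of $L_jV_j$. It exists because, in units of each gap, it rises by $\alpha_j$, falls by $\frac12$, and rises by $\frac12-\alpha_j$.

Let $(\chi_j,\rho_j)$ be the curve from Lemma B.2 for $\zeta_j$ and $\delta$. Since $2\delta/L_j\le1$,
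$$\big(\chi_j',\rho_j'\big)(t_j(x))=(\pm1,0)\qquad(x\in Q\setminus S_j). \tag{14}$$

Finally, define
$$G=\Big(\gamma_1(t_1)+e_2\sum_{j>r}\rho_j(t_j),\ \gamma_2(t_2),\dots,\gamma_r(t_r),\ \chi_{r+1}(t_{r+1}),\dots,\chi_d(t_d)\Big).$$

**(Metric)** The derivatives $\partial G/\partial t_j$ are unit vectors. Between distinct ones, the only inner products that could be non-zero are $\rho_j'\langle\gamma_1',e_2\rangle$ and $\rho_i'\rho_j'$, with $i,j>r$ and $i\ne j$. The sets $S_j$ are disjoint by (11), so these products vanish on $Q$ by (12) and (14). Thus (10) gives $DG^\top DG=\operatorname{Diag}(D_i^2)$.

**(Interpolation)** For $c\in\Lambda$ and $j>r$, we have $|\rho_j(t_j(c))|\le\delta$ and $|\chi_j(t_j(c))|\le2\delta$. So $G(c)$ is within $3d\delta\le\varepsilon/2$ of the perturbed target.

**(Injectivity)** Suppose $G(x)=G(x')$. Comparing first blocks and using (13) gives $|b_1(x)-b_1(x')|<1$. By (11), the segment $[x,x']$ meets at most one of the sets $S_j$.

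If $j>r$ and the segment misses $S_j$, then (14) shows that $\rho_j$ is constant, and $\chi_j$ is affine with slope $\pm1$, on the interval $t_j([x,x'])$. Hence $t_j(x)=t_j(x')$.

If $j>r$ and the segment meets $S_j$, then it misses the sets of all other levels. So $\langle\gamma_1(t_1),e_2\rangle$ and all other $\rho_i(t_i)$ are constant along it. Both $\rho_j(t_j)$ and $\chi_j(t_j)$ therefore agree at $x$ and $x'$. Injectivity of $(\chi_j,\rho_j)$ again gives $t_j(x)=t_j(x')$.

Thus all $t_j$ with $j>r$ agree at $x$ and $x'$. Then so does each $\gamma_a(t_a)$, and hence each $t_a$. By (10), $x=x'$. ∎

### B.3 Proof of Theorem 5.2

If $k=0$, then $F$ is a constant $a$. Take $g(z)=a+\delta\operatorname{Diag}(1,\dots,d)z$ and let $\delta\to0$.

Let $k\ge1$, and let $I_0,\dots,I_{N-1}$ again be the consecutive intervals of Gaussian mass $1/N$. Bounded continuous maps are dense in $L^2(\mu)$, and the cells $\prod_iI_{c_i}$ shrink on compact sets as $N\to\infty$. So we may assume that $F$ equals a constant $y_c$ on each cell, with all $y_c$ in the given subspace. Take $G$ from Lemma 5.1, with accuracy $\varepsilon$.

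For $\kappa>0$, let $h^\kappa:\mathbb R\to(-\frac12,N-\frac12)$ be the increasing smooth diffeomorphism that pushes $\mathcal N(0,1)$ to the density proportional to $e^{\kappa\cos2\pi x}$. Define
$$g^\kappa(z)=G\big(h^\kappa(z_1),\dots,h^\kappa(z_d)\big).$$
This map is smooth and injective, and it satisfies (1) with $s_i=D_i\,(h^\kappa)'(z_i)$. With $x_i=h^\kappa(z_i)$, its intrinsic Hessian has eigenvalues
$$-4\pi^2\kappa D_i^{-2}\cos2\pi x_i .$$
These are pairwise distinct almost everywhere, so $g^\kappa\in\mathcal D^*$.

The density gives mass $1/N$ to each interval $(a-\frac12,a+\frac12)$, and this mass concentrates at $a$ as $\kappa\to\infty$. So $h^\kappa\to a$ on the interior of $I_a$, and $g^\kappa\to G(c)$ on the interior of cell $c$. The map $G$ is bounded and the cell boundaries are $\mu$-null. Dominated convergence gives $\limsup_\kappa\|F-g^\kappa\|_{L^2(\mu)}\le\varepsilon$. ∎

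### B.4 Proof of Theorem 5.3

As in B.3, assume that $F=y_c$ on cell $c$. Since $m\le2(m-2d)$, Lemma 5.1 applies with $2d$ in place of $d$ and arbitrary targets. It gives an injective map $G$ on $Q\times Q$, with constant diagonal metric $\operatorname{Diag}(D_1^2,\dots,D_{2d}^2)$, such that $|G(c,0)-y_c|\le\varepsilon/2$.

Fix $0<\delta<\frac12$. Give the $(x_i,x_{d+i})$-plane the metric $D_i^2dx_i^2+D_{d+i}^2dx_{d+i}^2$. In this plane take the graph of a smooth function
$$\phi_i:(-\delta,N-1+\delta)\to[-\delta,\delta]$$
that vanishes outside the $\delta$-neighbourhoods of the integers. By letting $\phi_i$ oscillate, we can give the part of the graph above $[a-\frac12,a+\frac12]$ length exactly $s_i|I_a|$, provided $s_i|I_a|\ge D_i$. For $a=0$ and $a=N-1$ this length is infinite, and the oscillations accumulate at the ends of the domain.

Parametrise the graph by $z_i\in\mathbb R$ at constant speed $s_i$, so that $I_a$ covers the $a$-th part. Let $g$ be the composition of $G$ with the product of these $d$ curves. It is smooth and injective, and $J_z^\top J_z=\operatorname{Diag}(s_i^2)$.

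On $I_a$, the $i$-th curve is within $\delta$ of $(a,0)$ in each coordinate, except on a set of length at most $D_i/s_i$. The map $G$ is bounded and uniformly continuous. Taking $\delta$ small, and then all $s_i$ large, gives $\|F-g\|\le\varepsilon$.

The seam densities are $\mathcal N(0,s_i^2)$, so the Hessian eigenvalues are $-s_i^{-2}$. They are distinct when the $s_i$ are. ∎
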